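# When Two Letters Suffice: Exact Privacy-Utility Trade-offs Under Multi-Level Point-Wise Leakage Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Useful data $Y$, correlated with hidden private data $X$, is released through a mechanism with output $U$. The $i$-th letter of $U$ has its own leakage budget $\epsilon_i$ in $\chi^2$-distance, with $\epsilon_1\ge\epsilon_2\ge\cdots$, and the utility is $I(U;Y)$. For an invertible leakage matrix and $\epsilon_1\to0$, Zamani, Sadeghi and Skoglund found the leading term of the optimal utility and showed that two letters solve a quadratic approximation of the problem. We study the problem without this approximation.

Let $1/\kappa$ be the least leakage at which a letter can rule out a value of $Y$. For every leakage matrix of full column rank, we prove that all optimal mechanisms are binary if $1/\epsilon_3-1/\epsilon_1\ge6\kappa$ and $\kappa\epsilon_2<1$. The exact trade-off is then a maximum over one unit vector. The largest budget may even be infinite. The condition $\kappa\epsilon_2<1$ cannot be relaxed to any larger constant, but without it the loss of binary mechanisms is exponentially small in $1/\epsilon_3$. For small $\epsilon_2$ we find the sharp threshold: two letters are optimal or not according as $\sqrt{1/\epsilon_3-1/\epsilon_1}+\sqrt{1/\epsilon_3-1/\epsilon_2}$ stays above or below $\sqrt\tau$, where $\tau$ is an explicit third moment of the source.

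**Index Terms:** multi-level leakage, point-wise privacy, binary mechanisms, exact optimality, phase transition.

## I. Introduction

An agent holds useful data $Y$ and publishes a randomized version $U$ of it. Since $Y$ is correlated with private data $X$, each letter of $U$ changes an observer's belief about $X$. In the multi-level model of Zamani, Sadeghi and Skoglund [1], the permitted change depends on the letter. The agent maximizes $I(U;Y)$ within these limits.

The main theorem of [1] concerns the $\chi^2$-distance and an invertible leakage matrix $P_{X|Y}$. It states that the optimal utility is

$$g=\tfrac12\epsilon_1\epsilon_2\,\sigma_{\max}^2(W)+o(\epsilon_1^2),\qquad W=[\sqrt{P_Y}]^{-1}P_{X|Y}^{-1}[\sqrt{P_X}],\tag{1}$$

where $[\cdot]$ denotes a diagonal matrix. It also states that the quadratic approximation of the problem is solved by the two letters with the largest budgets. This leaves open whether two letters are optimal for the mutual information itself, and what happens when some budget is not small. We address both questions.

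### A. Related works

The single-budget case of (1) is due to Zamani, Oechtering and Skoglund [2], who treat non-invertible matrices under an $\ell_1$ constraint in [3]. Zero budgets give the perfect privacy problem of [4]. After [1], the quadratic method was applied to sparse leakage in [5]. In [6], the utility is replaced by $\chi^2$-information and a single $\alpha$-lift budget is imposed. That paper bounds the approximation error and solves the case $\alpha=2$ exactly on an explicit range. These results on binary mechanisms all concern a quadratic objective.

For the mutual information, Kairouz, Oh and Viswanath [7] proved that a binary mechanism is exactly optimal under local differential privacy with a small budget. Extremal mechanisms for pointwise maximal leakage are given in [8]. In both works the constraint is polyhedral and is the same for all letters.

We use several standard tools. Mechanisms are described by their posteriors, as in [4], [9]. Lemma 1 is a form of Dinkelbach's treatment of fractional objectives [10]. The upper bound in Proposition 1 adapts the argument behind the Bhatia–Davis inequality [11]. Lemma 2 underlies the classical criterion $F''+F\ge0$ for support functions [12].

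### B. Contributions

*1) Exact solution for separated budgets.* Theorem 1 replaces (1) by an equality and describes all optimal mechanisms. Its hypotheses are explicit and involve the source only through one scale parameter. They require neither a small $\epsilon_1$ nor a gap between singular values, and they allow tall leakage matrices. The proof places a convex or Lipschitz function between the contributions of the first two letters.

*2) Sharp threshold for close budgets.* Theorem 2 finds, for every source, the curve in the high-privacy regime at which a third letter starts to help. It shows that the conclusion of [1] on binary mechanisms can fail for the true objective, even at arbitrarily small and distinct budgets. It also shows that the separation required in Theorem 1 is optimal up to a universal factor.

## II. System Model and Problem Formulation

The alphabets are finite, $N=|\mathcal Y|\ge2$, and $P_X$ and $P_Y$ have full support. Throughout, $P_{X|Y}$ has full column rank. Logarithms are natural, and $H_b$ is the binary entropy.

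Fix $K\ge3$ and budgets $\infty\ge\epsilon_1\ge\cdots\ge\epsilon_K\ge0$. A letter $u_i$ is *active* if $p_i=P_U(u_i)>0$. The problem is

$$g=\max\big\{I(U;Y):\ X-Y-U,\ \ \chi^2(P_{X|U=u_i}\|P_X)\le\epsilon_i^2\ \text{ for all active }u_i\big\}.\tag{2}$$

The square on $\epsilon_i$ is the normalization under which (1) is derived in [1, Sec. III] and [2]. We write $G$ for the value of (2) when only $u_1$ and $u_2$ may be used.

Let $\mathcal H$ be the space of functions $h:\mathcal Y\to\mathbb R$ with $\mathbb Eh=0$ under $P_Y$. Put

$$\langle h,h'\rangle=\mathbb E\big[\mathbb E[h(Y)|X]\,\mathbb E[h'(Y)|X]\big].$$

By the rank assumption this is an inner product. Norms, gradients and orthogonality refer to it. Let

$$\phi(t)=(1+t)\log(1+t)-t,\qquad D(h)=\mathbb E\phi(h).$$

If $P_{Y|U=u_i}=P_Y(1+h_i)$, then $P_{X|U=u_i}=P_X(1+\mathbb E[h_i|X])$. Hence

$$g=\max\Big\{\sum_ip_iD(h_i):\ \sum_ip_ih_i=0,\ \ h_i\ge-1,\ \ \|h_i\|\le\epsilon_i\Big\},\tag{3}$$

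where $p$ is a probability vector. The maximum exists by compactness. We use two parameters of the source:

$$\sigma^2=\max_{\|v\|=1}\mathbb Ev^2,\qquad \kappa=\max_{\|v\|=1}\max_y|v(y)|.$$

We also let $V=\{v\in\mathcal H:\mathbb Ev^2=\sigma^2\|v\|^2\}$ be the top eigenspace of the form $\mathbb Ev^2$.

**Remark 1.** For invertible $P_{X|Y}$, the substitution $[\sqrt{P_Y}]v=WL$ identifies unit vectors $v$ with Euclidean unit vectors $L\perp\sqrt{P_X}$. It gives $\sigma=\sigma_{\max}(W)$ and $\kappa^2=\max_y (WW^T)_{yy}/P_Y(y)-1$.

**Remark 2.** We call a mechanism *binary* if its active letters have exactly two distinct posteriors. Merging letters with equal posteriors and moving the active letters to the first labels preserves feasibility and utility. So a binary mechanism has utility at most $G$.

**Remark 3.** If $\epsilon_3=0$, the letters $u_3,\dots,u_K$ have $h_i=0$ and can be deleted, so $g=G$. We therefore assume $\epsilon_3>0$. In the proofs of Section III we also take $\epsilon_3=\cdots=\epsilon_K$. This loses nothing. Raising the last budgets leaves $G$ unchanged, and our lower bounds there use at most three letters. If all optimizers of the relaxed problem are binary, then both problems have value $G$, and every original optimizer is also a relaxed one.

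## III. Main Results

Write $\phi(t)=t^2\int_0^1\frac{1-s}{1+st}\,ds$. The integral is convex and decreasing in $t$. It equals $1$ at $t=-1$ and $\frac12$ at $t=0$. Therefore

$$\phi(t)+\phi(-t)\ge t^2\quad(|t|\le1),\qquad D(h)\le\tfrac12\sigma^2\|h\|^2\big(1+\min\{1,\kappa\|h\|\}\big).\tag{4}$$

For a unit vector $v$, let $r_i(v)$ be the largest $r\le\epsilon_i$ with $rv\ge-1$. If $\kappa\epsilon_i\le1$, then $r_i(v)=\epsilon_i$. We begin with the two-letter value and a non-asymptotic form of (1).

**Proposition 1.** *With $r=r_1(v)$ and $r'=r_2(-v)$,*

$$G=\max_{\|v\|=1}\frac{r'D(rv)+rD(-r'v)}{r+r'}.\tag{5}$$

*Moreover, with $\bar\epsilon_i=\min\{\epsilon_i,1/\kappa\}$,*

$$\tfrac12\sigma^2\bar\epsilon_1\bar\epsilon_2\le G\le g\le\tfrac12\sigma^2\epsilon_1\epsilon_2(1+\kappa\bar\epsilon_1).\tag{6}$$

*Proof.* A two-letter mechanism with positive utility has $h_1=rv$ and $h_2=-r'v$ for a unit vector $v$ and some $r,r'>0$. Its utility is the height at $0$ of a chord of the convex function $s\mapsto D(sv)$. This height increases with $r$ and $r'$, which proves (5).

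Take a unit vector $v\in V$ and the radii $\bar\epsilon_1,\bar\epsilon_2$. By (4), the utilities for $v$ and $-v$ add up to at least $\sigma^2\bar\epsilon_1\bar\epsilon_2$. This gives the lower bound.

For the upper bound, assume $\epsilon_1<\infty$. Put $s_1=\|h_1\|$ and $s_i=-\|h_i\|$ for $i\ge2$. The triangle inequality gives $\sum_ip_is_i\le0$. Since $s_i\in[-\epsilon_2,\epsilon_1]$, we have $s_i^2\le(\epsilon_1-\epsilon_2)s_i+\epsilon_1\epsilon_2$. Thus $\sum_ip_i\|h_i\|^2\le\epsilon_1\epsilon_2$, and (4) finishes the proof. ∎

Next we eliminate the weights $p_i$. Given a *level* $\theta>0$, define

$$\Lambda_i(v)=\frac{D(r_i(v)v)-\theta}{r_i(v)}\qquad(\|v\|=1).$$

Extend it homogeneously, that is, by $\Lambda_i(sv)=s\Lambda_i(v)$ for $s\ge0$.

**Lemma 1.** *(a) Every feasible mechanism satisfies $I(U;Y)-\theta\le\sum_i\Lambda_i(z_i)$, where $z_i=p_ih_i$. Equality holds only if each active letter has $h_i=r_i(v_i)v_i$ for a unit vector $v_i$.*

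*(b) Let vectors $z_i=\|z_i\|v_i$, not all zero, sum to zero, and put $Z=\sum_i\|z_i\|/r_i(v_i)$. Then some feasible mechanism, whose active letters are those with $z_i\ne0$, has $I(U;Y)-\theta=Z^{-1}\sum_i\Lambda_i(z_i)$.*

*(c) If $i<j$, then $\Lambda_j\le\Lambda_i$. The inequality is strict away from $0$ if $\epsilon_j<\epsilon_i\le1/\kappa$.*

*Proof.* Since $D$ is convex and $D(0)=0$, the function $r\mapsto(D(rv)-\theta)/r$ is strictly increasing. This gives (c). It also gives (a), because $I(U;Y)-\theta=\sum_ip_i(D(h_i)-\theta)$ and an active letter with $h_i=0$ contributes $-p_i\theta<0$. For (b), take $h_i=r_i(v_i)v_i$ and $p_i=\|z_i\|/(Zr_i(v_i))$. ∎

For orthonormal $v,w$, put $v_s=v\cos s+w\sin s$ and $w_s=dv_s/ds$. If $F$ is homogeneous and smooth away from $0$, define

$$\mathcal CF(v,w)=F(v)+\frac{d^2}{ds^2}F(v_s)\Big|_{s=0}.$$

**Lemma 2.** *For $0\le\vartheta\le\pi$,*

$$F(v_\vartheta)-\langle\nabla F(v),v_\vartheta\rangle=\int_0^\vartheta\mathcal CF(v_s,w_s)\sin(\vartheta-s)\,ds.$$

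*Proof.* As functions of $\vartheta$, both sides solve $\xi''+\xi=\mathcal CF(v_\vartheta,w_\vartheta)$ with $\xi(0)=\xi'(0)=0$. Here we use Euler's identity $\langle\nabla F(v),v\rangle=F(v)$. ∎

### A. Separated budgets

In Lemma 3 and the proof of Theorem 1 we multiply the norm and the budgets by $\kappa$, and divide $\sigma$ by $\kappa$. Problem (3) is unchanged, and now $\kappa=1$. Applying the definition of $\kappa$ to every $v_s$ shows that

$$v(y)^2+w(y)^2\le1\quad\text{for all }y\text{ and all orthonormal }v,w.\tag{7}$$

We take the level $\theta=G$ and write

$$\alpha=\max\{1,1/\epsilon_1\},\qquad\beta=1/\epsilon_2,\qquad\gamma=1/\epsilon_3,\qquad d=\beta-\alpha+1.$$

**Lemma 3.** *Let $\kappa=1$ and $\epsilon_2<1$. There is a homogeneous function $\Theta$, smooth away from $0$, such that*

$$\Lambda_1(z)\le\Theta(z)\le-\Lambda_2(-z)\quad\text{for all }z\in\mathcal H,\tag{8}$$

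*and the following hold.*

*(a) $\Theta$ is Lipschitz with constant $G\sqrt{d^2+16}$.*

*(b) If $1/\epsilon_2-1/\epsilon_1\ge3$, then $\Theta(u)>\langle\nabla\Theta(v),u\rangle$ for all unit vectors $u\ne v$.*

*Proof.* We have $1\le\alpha\le\beta$ and $\beta>1$. By (6),

$$\sigma^2\le2\alpha\beta G.\tag{9}$$

By (5), $\Lambda_1(z)+\Lambda_2(-z)\le0$. So (8) holds for the convex combination

$$\Theta(z)=\omega\Lambda_1(z)-(1-\omega)\Lambda_2(-z),\qquad\omega=\frac{\alpha-1}{\alpha+\beta}.$$

If $\omega>0$, then $\epsilon_1=1/\alpha<1$. Hence $\Theta$ is smooth away from $0$ in all cases. Since $(1-\omega)\beta-\omega\alpha=d$, on the unit sphere we have

$$\Theta(v)=dG-\mathbb Ef(v),\qquad f(t)=(1-\omega)\beta\,\phi(-t/\beta)-\omega\alpha\,\phi(t/\alpha).$$

Here $f(0)=f'(0)=0$, and the choice of $\omega$ gives

$$f''(t)=\frac{1-\omega}{\beta-t}-\frac{\omega}{\alpha+t}=\frac{1+t}{(\alpha+t)(\beta-t)}.$$

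This function is positive and increasing on $(-1,1]$.

(a) For $0\le t<1$ we have $(\alpha+t)(\beta-t)\ge\alpha\beta(1-t^2)$. By monotonicity, $\alpha\beta f''(t)\le1/(1-|t|)$ for all $|t|<1$. Integrating gives

$$\alpha\beta|f'(t)|\le\log\frac1{1-|t|}\le\frac{|t|}{\sqrt{1-|t|}},\qquad0\le\alpha\beta f(t)\le\phi(-|t|)\le t^2.$$

By (9), $(d-2)G\le\Theta(v)\le dG$. As $d\ge1$, the radial component of $\nabla\Theta(v)$ has size at most $dG$.

The component along a unit vector $w\perp v$ is $-\mathbb E[wf'(v)]$. By (7), pointwise on $\mathcal Y$,

$$w^2\le(1-v^2)(v^2+w^2)\le2(1-|v|)(v^2+w^2).$$

Hence $\alpha\beta|wf'(v)|\le|v|\sqrt{2(v^2+w^2)}$. This also holds where $|v|=1$, since $w=0$ there. The Cauchy–Schwarz inequality and (9) give

$$|\mathbb E[wf'(v)]|\le\frac{2\sigma^2}{\alpha\beta}\le4G.$$

Thus $\|\nabla\Theta\|\le G\sqrt{d^2+16}$.

(b) Strict convexity gives $tf'(t)-f(t)>0$ for $t\ne0$. Therefore

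$$\mathcal C\Theta(v,w)=dG-\mathbb E[f''(v)w^2]+\mathbb E[vf'(v)-f(v)]>\Big(d-\frac{4\alpha\beta}{(\alpha+1)(\beta-1)}\Big)G,$$

where we used $f''\le f''(1)$ and (9). If $\alpha>1$, then $d\ge4$ and the fraction is at most $4$. If $\alpha=1$, then $d=\beta\ge3$ and the fraction is at most $3$. So $\mathcal C\Theta>0$, and Lemma 2 proves the claim for $N\ge3$. For $N=2$ the claim reads $\Theta(v)+\Theta(-v)>0$, which follows from $\Theta(\pm v)\ge(d-2)G$. ∎

We can now state the first main result, in the original units.

**Theorem 1.** *(a) Suppose that*

$$\frac1{\epsilon_2}-\frac1{\epsilon_1}\ge3\kappa,\qquad\text{or that}\qquad\frac1{\epsilon_3}-\frac1{\epsilon_1}\ge6\kappa\ \text{ and }\ \kappa\epsilon_2<1.\tag{10}$$

*Then every optimal mechanism is binary, and*

$$g=G=\max_{\|v\|=1}\frac{\epsilon_2D(r_1(v)v)+r_1(v)D(-\epsilon_2v)}{r_1(v)+\epsilon_2}.\tag{11}$$

*If also $\epsilon_3<\epsilon_2$, then only $u_1$ and $u_2$ are active.*

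*(b) If $\kappa\epsilon_2\ge1$ and $\kappa\epsilon_3\le1/6$, then*

$$0\le g-G\le3\exp\Big(-\frac{G}{\kappa\epsilon_3}\Big).$$

*Proof.* Normalize $\kappa=1$. Take an optimal mechanism and put $z_i=p_ih_i$.

(a) First let $1/\epsilon_2-1/\epsilon_1\ge3$, so that $\epsilon_2<1$. Write $z_1=\|z_1\|v$ with $v$ a unit vector. By Lemmas 1 and 3(b),

$$0\le g-G\le\sum_i\Lambda_i(z_i)\le\Theta(z_1)-\sum_{i\ge2}\Theta(-z_i)\le\Big\langle\nabla\Theta(v),\sum_iz_i\Big\rangle=0.$$

So equality holds throughout. Consider an active letter with $i\ge2$. Lemma 1(a) gives $\|h_i\|=\epsilon_i$, Lemma 1(c) gives $\epsilon_i=\epsilon_2$, and Lemma 3(b) shows that $h_i$ has direction $-v$. Hence $h_i=-\epsilon_2v$. With (5), this proves all claims in this case.

Now let $1/\epsilon_2-1/\epsilon_1<3$, so that the second condition in (10) holds. Put $m=\min\{1,1/\epsilon_1\}$. Then $\alpha=1/\epsilon_1+1-m$, which gives $d<3+m$ and $\gamma-\alpha\ge5+m$. Consequently

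$$\gamma-\alpha>\sqrt{d^2+16}.\tag{12}$$

We also have $\beta\le\gamma-1$. For $i\ge3$ and a unit vector $u$, (4) and (9) yield

$$\Lambda_i(u)\le\frac{\sigma^2(\gamma+1)}{2\gamma^2}-\gamma G\le-(\gamma-\alpha)G.$$

Since $\|z_1+z_2\|\le\sum_{i\ge3}\|z_i\|$, Lemmas 1(a) and 3(a) give

$$0\le g-G\le\Theta(z_1)-\Theta(-z_2)-(\gamma-\alpha)G\sum_{i\ge3}\|z_i\|\le\big(\sqrt{d^2+16}-\gamma+\alpha\big)G\sum_{i\ge3}\|z_i\|.$$

By (12), $z_i=0$ for $i\ge3$, and equality holds in Lemma 1(a). So these letters are inactive.

(b) Put $c=\epsilon_3$ and $q=\sum_{i\ge3}p_i$. By (6), $\sigma^2\le2G$. By (4), the letters $i\ge3$ contribute at most $2qc^2G$ to the utility. In particular $q<1$. If $q=0$ then $g=G$, so let $q>0$. Define

$$h_0=\frac1{qc}\sum_{i\ge3}z_i,\qquad s=1-q+qc,\qquad\eta=\frac{qc}s.$$

Then $\|h_0\|\le1\le\epsilon_2$, and hence $h_0\ge-1$. For $i=1,2$, the vectors $h_i'=(1-\eta)h_i+\eta h_0$ with weights $p_i/(1-q)$ have mean zero. They therefore form a feasible two-letter mechanism.

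The quantity $(1-\eta)D(h_i)+\eta D(h_0)-D(h_i')$ is a mutual information with a Bernoulli($\eta$) variable, so it is at most $H_b(\eta)$. It follows that

$$p_1D(h_1)+p_2D(h_2)\le sG+sH_b(\eta).$$

Also $sH_b(\eta)\le qc\log(e/\eta)\le qc\log(e/(qc))$. Thus

$$g-G\le qc\Big(\log\frac e{qc}-A\Big)\le e^{-A},\qquad A=G\Big(\frac1c-1-2c\Big),$$

where the last step maximizes over $qc>0$. Finally, $G\le\log2$ and $c\le1/6$ give $e^{-A}\le2^{4/3}e^{-G/c}$. ∎

Under (10), a maximizer $v$ of (11) gives the optimal kernel

$$P_{U|Y}(u_1|y)=\frac{\epsilon_2\,\big(1+r_1(v)v(y)\big)}{r_1(v)+\epsilon_2}=1-P_{U|Y}(u_2|y).$$

Formula (11) also yields the next term of (1), and the behavior when only $\epsilon_2$ is small.

**Corollary 1.** *(a) Let $\mu=\max\{\mathbb Ev^3:v\in V,\ \|v\|=1\}$. As $\epsilon_1\to0$, uniformly in $\epsilon_2\le\epsilon_1$,*

$$G=\tfrac12\epsilon_1\epsilon_2\Big(\sigma^2+\frac\mu3(\epsilon_1-\epsilon_2)+O(\epsilon_1^2)\Big).$$

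*Under (10), this is also the expansion of $g$.*

*(b) For fixed $\epsilon_1\in(0,\infty]$ and $\epsilon_2\to0$,*

$$g=\epsilon_2\max_{\|v\|=1}\frac{D(r_1(v)v)}{r_1(v)}+O(\epsilon_2^2).$$

*Proof.* Since $\phi(t)=t^2/2-t^3/6+O(t^4)$, the objective in (5) is

$$\tfrac12\epsilon_1\epsilon_2\big(\mathbb Ev^2-\tfrac13(\epsilon_1-\epsilon_2)\mathbb Ev^3+O(\epsilon_1^2)\big).$$

On the unit sphere of $V$, the maximum of $-\mathbb Ev^3$ is $\mu$. Moving to distance $\delta$ from this sphere lowers $\mathbb Ev^2$ by at least a constant times $\delta^2$, and changes the cubic term by $O(\epsilon_1\delta)$. The net gain is $O(\epsilon_1^2)$, which proves (a). In (b), the first condition in (10) eventually holds, and we expand (11) using $r_1(v)\ge\bar\epsilon_1$. ∎

### B. Close budgets

For small $\epsilon_2$, Theorem 1 leaves only the case in which the gaps

$$a=\frac1{\epsilon_2}-\frac1{\epsilon_1},\qquad b=\frac1{\epsilon_3}-\frac1{\epsilon_2}$$

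are bounded. The relevant combination of them is

$$\Delta=\big(\sqrt{a+b}+\sqrt b\big)^2=\inf_{|t|<1}\frac{2a(1-t)+4b}{1-t^2}.\tag{13}$$

The second equality is the Cauchy–Schwarz inequality, since the fraction equals $\frac{2(a+b)}{1+t}+\frac{2b}{1-t}$. We compare $\Delta$ with

$$\tau=\frac2{3\sigma^2}\max\big\{\mathbb E[v^3-3vw^2]:\ v,w\in V\text{ orthonormal}\big\},\tag{14}$$

where $\tau=0$ if $\dim V=1$. Let $T$ be the homogeneous function equal to $-\mathbb Ev^3/(3\sigma^2)$ at unit vectors $v$.

**Lemma 4.** *We have $0\le\tau\le4\kappa/3$. For unit vectors $u,v\in V$ with $t=\langle u,v\rangle$,*

$$T(u)-\langle\nabla T(v),u\rangle\le\frac\tau2(1-t^2).$$

*If $\dim V\ge2$, then for each $t\in[-1,1]$ some such pair attains equality.*

*Proof.* For $u=\pm v$ both sides vanish, so let $\dim V\ge2$. For orthonormal $v,w\in V$ put $\zeta=\frac2{3\sigma^2}\mathbb E(v+\mathbf iw)^3$, where $\mathbf i^2=-1$. Differentiation gives

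$$\mathcal CT(v,w)=\frac2{3\sigma^2}\mathbb E[v^3-3vw^2]=\operatorname{Re}\zeta.$$

Replacing $(v,w)$ by $(v_s,w_s)$ multiplies $\zeta$ by $e^{-3\mathbf is}$. Hence $\tau=\max|\zeta|$, and the maximum is attained with every phase. As in (7), $|v+\mathbf iw|\le\kappa$ pointwise. Since $\mathbb E|v+\mathbf iw|^2=2\sigma^2$, we get $\tau\le4\kappa/3$. Finally, Lemma 2 gives

$$T(v_\vartheta)-\langle\nabla T(v),v_\vartheta\rangle=\operatorname{Re}\Big(\zeta\int_0^\vartheta e^{-3\mathbf is}\sin(\vartheta-s)\,ds\Big)=\tfrac12\sin^2\vartheta\ \operatorname{Re}\big(\zeta e^{-\mathbf i\vartheta}\big).$$

This proves the remaining claims. ∎

Define the symmetric operator $S$ by $\langle z,Sz\rangle=\|z\|^2-\mathbb Ez^2/\sigma^2$. It is positive semidefinite with kernel $V$. Put $Q(z)=\langle z,Sz\rangle/\|z\|$. For a unit vector $v$ and a unit vector $w\perp v$,

$$\nabla Q(v)=2Sv-Q(v)v,\qquad\mathcal CQ(v,w)=2Q(w)-Q(v).\tag{15}$$

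**Lemma 5.** *Let $\epsilon=\epsilon_2\to0$ with $a,b$ bounded. Take the level $\theta=\frac12\sigma^2\epsilon_1\epsilon_2(1+\psi\epsilon)$ with $\psi$ bounded. Then $F_i=2\Lambda_i/(\sigma^2\epsilon^2)$ satisfies*

$$F_i=-\frac{\epsilon_i}{\epsilon^2}\,Q+T+(c_i-\psi)\|\cdot\|+O(\epsilon)\tag{16}$$

*in $C^2$ on the unit sphere, where $c_1=a$, $c_2=-a$, and $c_i=-a-2b$ for $i\ge3$.*

*Proof.* Since $\phi$ is analytic at $0$, we have, in $C^2$ on the sphere,

$$\Lambda_i(v)=\frac{\epsilon_i\sigma^2}2\big(1-Q(v)\big)-\frac{\epsilon_i^2}6\mathbb Ev^3-\frac\theta{\epsilon_i}+O(\epsilon^3).$$

Now $\epsilon_1=\epsilon+a\epsilon^2+O(\epsilon^3)$ and $\epsilon_3=\epsilon-b\epsilon^2+O(\epsilon^3)$. Hence $\epsilon_i/\epsilon=1+O(\epsilon)$ and $\epsilon_i-\epsilon_1\epsilon_2/\epsilon_i=c_i\epsilon^2+O(\epsilon^3)$. Substitution gives (16). ∎

**Theorem 2.** *Fix $P_{XY}$, $K$ and $\eta>0$. There are $\epsilon_0,c>0$ such that the following hold whenever $\epsilon_2\le\epsilon_0$.*

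*(a) If $\Delta\ge\tau+\eta$, then every optimal mechanism is binary and (11) holds.*

*(b) If $\Delta\le\tau-\eta$, then no binary mechanism is optimal, and $c\,\epsilon_1^3\le g-G\le\frac12\sigma^2\kappa\,\epsilon_1^3$.*

*Proof.* (a) Suppose the claim fails along a sequence with $\epsilon=\epsilon_2\to0$. By Theorem 1, eventually $a+b<6\kappa$. By Remark 2, there are optimal mechanisms in which $u_1,u_2,u_3$ are active with distinct posteriors. Take the level $\theta=g$. By (6), $\psi$ is nonnegative and bounded.

*Step 1: first-order conditions.* By Lemma 1, the vectors $z_i=p_ih_i$ maximize $\sum_iF_i(z_i)$ subject to $\sum_iz_i=0$, and the maximum is $0$. Moreover, each active letter has $h_i=\epsilon_iv_i$ with $\|v_i\|=1$. So $\nabla F_i(v_i)$ is the same vector for all active letters. Euler's identity gives

$$F_3(v_3)=\langle\nabla F_2(v_2),v_3\rangle.\tag{17}$$

*Step 2: every active direction is close to $V$.* Equality of the gradients and (16) give $\nabla Q(v_i)=\nabla Q(v_j)+O(\epsilon)$ for active $i,j$. Put $m_i=\|z_i\|/\sum_j\|z_j\|$. Then $\sum_im_iv_i=0$. Also $\sum_im_iF_i(v_i)=0$, which gives $\sum_im_iQ(v_i)=O(\epsilon)$. By (15), for each active $j$,

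$$\nabla Q(v_j)=\sum_im_i\nabla Q(v_i)+O(\epsilon)=-\sum_im_iQ(v_i)v_i+O(\epsilon)=O(\epsilon).$$

Since $\|\nabla Q(v)\|\ge2\|Sv\|-Q(v)\ge\|Sv\|$, we obtain $Sv_j=O(\epsilon)$. Hence $Q(v_j)=O(\epsilon^2)$. By the Cauchy–Schwarz inequality, also $\langle Sv_2,v_3\rangle=O(\epsilon^2)$.

*Step 3: passage to the limit.* Pass to a subsequence on which $a,b,\psi,v_2,v_3$ converge, and mark the limits with a star. Then $v_2^*,v_3^*\in V$ and $\Delta^*>\tau$. By Step 2, the terms of (17) that involve $Q$ are $O(\epsilon)$. With $t=\langle v_2^*,v_3^*\rangle$, Lemma 4 therefore gives

$$(a^*+\psi^*)(1-t)+2b^*=T(v_3^*)-\langle\nabla T(v_2^*),v_3^*\rangle\le\frac\tau2(1-t^2).$$

If $|t|<1$, then (13) gives $\Delta^*\le\tau$. If $t=-1$, then $a^*=b^*=0$ and $\Delta^*=0$. Both are impossible. Hence $t=1$, $b^*=0$ and $a^*=\Delta^*>\tau$.

*Step 4: two active directions cannot share a limit.* If $v_2=v_3$, then (17) and Lemma 1(c) give $\epsilon_2=\epsilon_3$. Then $h_2=h_3$, which we excluded. So $v_2$ and $v_3$ are joined by a nontrivial great-circle arc whose length tends to zero. By Step 2, $Q(v)=O(\epsilon^2)$ on this arc. For its unit tangent $w$, (15) and (16) give

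$$\mathcal CF_2(v,w)=-\frac2\epsilon Q(w)+\mathcal CT(v,w)-a-\psi+O(\epsilon).$$

This is eventually negative on the whole arc. Otherwise, choose points where it is nonnegative. At these points $Q(w)\to0$, so a subsequence of the pairs $(v,w)$ converges to an orthonormal pair in $V$. This gives $0\le\tau-a^*$, which is false.

Lemmas 1(c) and 2 now give $F_3(v_3)\le F_2(v_3)<\langle\nabla F_2(v_2),v_3\rangle$. This contradicts (17).

(b) Here $a+b\le\Delta<\tau$, so $\epsilon_1/\epsilon_2\to1$ as $\epsilon_2\to0$. The upper bound follows from (6).

If the lower bound fails, there is a sequence with $\epsilon\to0$ and $(g-G)/\epsilon^3\to0$. We may assume $a\to a^*$ and $b\to b^*$, with $\Delta^*<\tau$. In particular $\dim V\ge2$. Take the level $\theta=G$. By Corollary 1(a), $\psi\to0$. So on $V$ the functions $F_i$ converge to $F_i^*=T+c_i^*\|\cdot\|$, and $F_1^*(-z)=-F_2^*(z)$.

By (13) and Lemma 4, there are unit vectors $u,v\in V$, with $t=\langle u,v\rangle$, such that

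$$\lambda:=F_3^*(u)-\langle\nabla F_2^*(v),u\rangle=\frac\tau2(1-t^2)-a^*(1-t)-2b^*>0.$$

Put $z_1=-v-\delta u$, $z_2=v$, $z_3=\delta u$, and $z_i=0$ for $i>3$. Then

$$\sum_iF_i^*(z_i)=F_2^*(v)-F_2^*(v+\delta u)+\delta F_3^*(u)=\lambda\delta+O(\delta^2).$$

Fix $\delta>0$ for which this is positive. In Lemma 1(b), $\sum_i\Lambda_i(z_i)$ is then at least a positive constant times $\epsilon^2$, and $Z=O(1/\epsilon)$. So $(g-G)/\epsilon^3$ is bounded away from zero, a contradiction. ∎

**Remark 4.** By [1, Theorem 1], the quadratic approximation uses only $u_1$ and $u_2$ whenever $\epsilon_3<\epsilon_2$. If $\tau>0$, Theorem 2(b) gives arbitrarily small budgets $\epsilon_1>\epsilon_2>\epsilon_3$ for which every true optimizer needs a third letter.

## IV. Discussions

We now examine how far the hypotheses of Theorem 1 can be weakened.

### A. The separation of the budgets

Section V gives a source with $\tau=4\kappa/3$. When $\epsilon_2=\epsilon_3$, both gaps in (10) equal $\Delta$. By Theorem 2(b), neither $3$ nor $6$ in (10) can be replaced by a number below $4/3$. By Lemma 4 and Theorem 2(a), any number above $4/3$ works for a fixed source once $\epsilon_2$ is small enough. We have not determined the best constants that are valid at all budgets.

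### B. The range of the second budget

One might expect that a letter with a small enough budget is never useful. This fails as soon as $\kappa\epsilon_2$ may exceed $1$. The next result also shows that the error in Theorem 1(b) cannot decay faster than exponentially.

**Proposition 2.** *For every $\eta>0$ there are a source with an invertible $3\times3$ leakage matrix and a constant $C$ with the following property. For every small $\epsilon_3>0$, there are budgets with $1\le\kappa\epsilon_2\le\kappa\epsilon_1\le1+\eta$ and $g-G\ge e^{-C/\epsilon_3}$.*

*Proof.* Let $P_Y=(\frac12,\frac14,\frac14)$, $\xi=(1,-1,-1)$ and $\xi'=(0,1,-1)$. For $h=s\xi+s'\xi'$ and a small $\rho>0$, put $\ell_1(h)=s$ and $\ell_2(h)=\rho s+s'/\rho$. Write $\ell_j(h)=\mathbb E[B_jh]$ with $B_j\in\mathcal H$.

Let $P_X$ be uniform on three letters, and let $A_1,A_2$ be centered and orthonormal in $L^2(P_X)$. For small $\nu>0$,

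$$P_{XY}(x,y)=P_X(x)P_Y(y)\big(1+\nu A_1(x)B_1(y)+\nu A_2(x)B_2(y)\big)$$

is a distribution with $\|h\|^2=\nu^2(\ell_1(h)^2+\ell_2(h)^2)$. So $P_{X|Y}$ is invertible and $\langle\xi,\xi'\rangle>0$. Since $\max_y|h(y)|\le(1+\rho^2)|\ell_1(h)|+\rho|\ell_2(h)|$, we have

$$\kappa\|\xi\|\le(1+\rho+\rho^2)\sqrt{1+\rho^2}\le1+\eta$$

for small $\rho$. Below, $C_1,\dots,C_4$ are positive constants depending only on this source.

For small $t>0$, set $\epsilon_1=\|\xi\|$ and $\epsilon_2=\|\xi-t\xi'\|$. Then $1/\kappa\le\epsilon_2\le\epsilon_1-C_1t$. Take

$$h_1=\xi,\qquad h_2=-\xi+t\xi',\qquad h_3=-\epsilon_3\xi'/\|\xi'\|,$$

with weights proportional to $1$, $1$ and $t\|\xi'\|/\epsilon_3$. This mechanism is feasible. Each of the first two posteriors is supported on a set of prior probability $\frac12$, so $D(h_1),D(h_2)\ge\log2$. Hence $g\ge\log2-C_2t/\epsilon_3$.

Now take a feasible mechanism on $u_1,u_2$ and put $k(y)=P_{U|Y}(u_2|y)$. Let $k_0\in\{0,1\}^3$ be nearest to $k$ in the maximum norm, at distance $\delta$. Then

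$$I(U;Y)=H_b(\mathbb Ek)-\mathbb EH_b(k)\le H_b(\mathbb Ek)-\tfrac14H_b(\delta).$$

If $\delta\ge\frac18$ or $|\mathbb Ek-\frac12|\ge\frac18$, this is bounded away from $\log2$. Otherwise $k_0$ is $(1,0,0)$ or $(0,1,1)$. Then $h_2=k/\mathbb Ek-1$ is within $O(\delta)$ of $\pm\xi$, and $\|h_2\|\le\epsilon_2$ forces $\delta\ge C_3t$. Hence $G\le\log2-C_4t\log(1/t)$ for small $t$.

Choosing $C=(C_2+1)/C_4$ and $t=e^{-C/\epsilon_3}$ gives $g-G\ge t/\epsilon_3\ge t$. ∎

## V. Numerical Example

Let $Y$ be uniform on $N\ge3$ letters, and let $P_{X|Y}=\rho I+\frac{1-\rho}N\mathbf 1\mathbf 1^T$ with $0<\rho\le1$. Then $\|h\|^2=\rho^2\mathbb Eh^2$. So $V=\mathcal H$, $\sigma=1/\rho$ and $\kappa=\sqrt{N-1}/\rho$. For this source we obtain closed forms on both sides of the threshold. Put

$$J(s)=\frac{1-s}N\log(1-s)+\frac{N-1+s}N\log\Big(1+\frac s{N-1}\Big).$$

**Proposition 3.** *Let $\kappa\epsilon_1\le1$.*

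*(a) If $1/\epsilon_2-1/\epsilon_1\ge3\kappa$, then $g=\big(\epsilon_2J(\kappa\epsilon_1)+\epsilon_1J(-\kappa\epsilon_2)\big)/(\epsilon_1+\epsilon_2)$.*

*(b) If $K\ge N$ and all budgets equal $\epsilon$, then $g=J(\kappa\epsilon)$, and every optimal mechanism has $N$ distinct posteriors.*

*Proof.* Let $v^{(y)}$ equal $-\kappa$ at $y$ and $\kappa/(N-1)$ elsewhere. It is a unit vector, and $D(rv^{(y)})=J(\kappa r)$.

Let $F$ be continuous on $[-\kappa,\kappa]$ with $F'''<0$ in the interior. Let $R$ be the quadratic that agrees with $F$ at $-\kappa$, and to first order at $\kappa/(N-1)$. The Hermite remainder formula gives $F\le R$, with equality only at these two points. Since $\mathbb ER(v)$ is constant on the unit sphere, the maximizers of $\mathbb EF(v)$ are exactly the vectors $v^{(y)}$.

For (a), use (11) with $F(t)=\phi(\epsilon_1t)/\epsilon_1+\phi(-\epsilon_2t)/\epsilon_2$. Here

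$$F'''(t)=(1/\epsilon_2-t)^{-2}-(1/\epsilon_1+t)^{-2}<0.$$

For (b), take $F(t)=\phi(\epsilon t)$. Since $D$ is strictly increasing along rays, each active letter has $D(h_i)\le J(\kappa\epsilon)$, with equality only if $h_i=\epsilon v^{(y)}$ for some $y$. Up to scaling, the only linear relation among these vectors is $\sum_yv^{(y)}=0$. So the bound is attained, and only by using all $N$ of them. ∎

Now take $N=3$ and $\rho=1/\sqrt2$, so that $\sigma^2=\kappa=2$. The real and imaginary parts of $y\mapsto\kappa e^{2\pi\mathbf iy/3}$ are orthonormal. Inserting them in (14) and using Lemma 4 gives $\tau=4\kappa/3=8/3$.

- For $\epsilon_1=\frac12$, $\epsilon_2=\frac18$ and any further budgets, the optimum is binary and $g=\frac15J(1)+\frac45J(-\frac14)\approx0.0932$ nats. The leading term in (1) is $0.0625$.
- For $\epsilon_1=\epsilon_2=\epsilon_3=\frac12$, three letters give $g=\log\frac32\approx0.405$. Two letters give at most $\frac12\log2\approx0.347$, because $\phi(t)+\phi(-t)\le2t^2\log2$ on $[-1,1]$.
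- As $\epsilon\to0$, the budgets $(\epsilon+a\epsilon^2,\epsilon,\epsilon)$ have binary optimizers if $a>8/3$, and need three letters if $a<8/3$. For the budgets $(\epsilon,\epsilon,\epsilon-b\epsilon^2)$, the transition is at $b=2/3$.

## VI. Conclusion

Under multi-level $\chi^2$ constraints, the optimality of two letters is governed by the differences of the reciprocal budgets. When $\kappa\epsilon_2<1$, a difference of $6\kappa$ between the first and third makes every optimal mechanism binary and gives the exact trade-off, however large the first budget is. In the high-privacy regime the transition occurs at $\Delta=\tau$. The behavior at the threshold itself, the best universal constants in (10), and rank-deficient leakage matrices are not settled here.
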